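\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\id}{\mathrm{id}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}
\title{\Large\bfseries Channel coding against interactive quantum jammers\\ in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
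\maketitle

\begin{abstract}
We determine the entanglement-assisted classical capacity of fully quantum arbitrarily varying channels when the sender, the receiver and the jammer all have arbitrary separable Hilbert spaces.
This removes the remaining dimension assumptions from a theorem of Cao, Yao and Berta.
The capacity is the supremum, over input states of finite rank, of the worst-case quantum mutual information.
In general, the rank restriction cannot be dropped and the two optimizations cannot be exchanged.
With the worst case taken over attacks on a single use, the formula also holds against a jammer who interacts with each channel use in a fixed finite number of quantum rounds and interleaves the uses adaptively.
In the same generality we obtain the shared-randomness-assisted capacity, in single-letter form for classical inputs and in regularized form for quantum inputs.
For non-interactive jammers we also treat energy constraints on both inputs, provided the sender's Hamiltonian has a finite partition function, and we evaluate the entanglement-assisted capacity of the jammed beam splitter.
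The main tool is a coding bound in terms of one single-letter observable, which holds for every block channel and does not involve the output dimension.
\end{abstract}

\section{Introduction}
Blackwell, Breiman and Thomasian~\cite{BBT} showed that, for finite alphabets and with shared randomness, a jammer who changes the channel at every use does no more harm than one who fixes a channel from the convex hull once and for all.
In other words, the arbitrarily varying channel (AVC) has the capacity of the associated compound channel.
Classical AVCs with general alphabets were studied by Csisz\'ar~\cite{Csiszar}.
For finite-dimensional quantum channels with a classical jammer, the entanglement-assisted capacities were found in~\cite{BGW,BJK}.

In a \emph{fully quantum arbitrarily varying channel} (FQAVC)~\cite{KMWY,BDNW}, the jammer Eve controls the input $\sys E$ of a channel $\cN_{\sys{AE}\to\sys B}$ and may entangle it across uses.
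When all three systems are finite-dimensional, de Finetti reductions show that the capacities with shared randomness (SR)~\cite{BDNW} and with entanglement assistance (EA)~\cite{Belzig} are those of the compound channel.
Cao, Yao and Berta~\cite{CYB} removed the assumption on $\sys E$ in the EA case. They proved
\begin{equation}\label{eq:CYB}
C^\EA_{\mathrm{fqavc}}(\cN)=\sup_{\rho_{\sys A}}\,\inf_{\sigma_{\sys E}}I(\rho,\cN_\sigma)
\qquad\text{if }d_{\sys A},d_{\sys B}<\infty,
\end{equation}
where $\cN_\sigma=\cN(\cdot\otimes\sigma)$ and $I$ is the channel mutual information.
They also proved the analogous SR formula for classical-quantum (CQ) channels, and a regularized SR formula for quantum inputs when $\sys E$ is finite-dimensional too.

Their argument uses the finiteness of $d_{\sys A}$ and $d_{\sys B}$ twice: to approximate the induced channels by finite nets, and to apply the generalized asymptotic equipartition property of~\cite{FFF}.
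The recent generalized Stein lemma on von Neumann algebras~\cite{Gao} concerns a fixed i.i.d.\ null hypothesis, whereas here Eve controls both hypotheses.
For the bosonic beam splitter, Seitz and N\"otzel~\cite{SN} recently determined the energy-constrained SR capacity by using the passive-optical symmetry of that channel.

In this paper we prove that, for all separable $\sys A$, $\sys B$ and $\sys E$,
\begin{equation}\label{eq:intro}
C^\EA_{\mathrm{fqavc}}(\cN)=C^\EA_{\mathrm{comp}}(\cN)=\sup_{\rank\rho<\infty}\ \inf_{\sigma_{\sys E}}I(\rho,\cN_\sigma).
\end{equation}
No compactness or energy assumption is made.
In this generality, formula~\eqref{eq:CYB}, its inf-sup version and the one-shot minimax identity of~\cite[Theorem~1]{CYB} can all fail (Remark~\ref{rem:sharp}).

We also allow a stronger adversary.
Each channel use may exchange quantum systems with Eve in a fixed finite number of rounds, and she may interleave the rounds of all uses with the help of a quantum memory.
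For instance, she may tap all inputs before jamming any of them, as a classical myopic jammer does~\cite{Sarwate} (see~\cite{BCC} for CQ channels whose jammer knows the input).
She may also collect the environment of each use before attacking the next.
The EA capacity is still given by~\eqref{eq:intro}, with the infimum taken over her attacks on a single use (Theorem~\ref{thm:EA}).
Both SR formulas of~\cite{CYB} extend to this setting (Theorems~\ref{thm:CQ} and~\ref{thm:QQ}).
For non-interactive jammers and sender Hamiltonians with a finite partition function, we further determine the EA capacity under energy constraints on both inputs (Theorem~\ref{thm:energy}).
Table~\ref{tab:summary} compares the dimension assumptions.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{BDNW,Belzig} & \cite{CYB} & This paper\\ \hline
EA, single-letter formula & $\sys A,\sys B,\sys E$ & $\sys A,\sys B$ & none\\
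SR, CQ channels, single-letter formula & $\sys A,\sys B,\sys E$ & $\sys A,\sys B$ & none\\
SR, quantum inputs, regularized formula & $\sys A,\sys B,\sys E$ & $\sys A,\sys B,\sys E$ & none\\
SR, quantum inputs, equality with compound & $\sys A,\sys B,\sys E$ & -- & $\sys B$\\ \hline
\end{tabular}
\caption{Systems that are required to be finite-dimensional. The last column also covers interactive jammers.}
\label{tab:summary}
\end{table}

Our method, which we call the \emph{witness approach}, replaces the set of attacks by one bounded single-letter observable that certifies a large mutual information.
We construct a code that works on every block channel for which the empirical mean of this observable is large (Theorem~\ref{thm:witness}).
Its classical relatives are Shannon's information-density bound~\cite{Shannon} and coding against all channels that meet a distortion constraint~\cite{ASM}.
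The proof combines a change of measure, in the spirit of~\cite{TW}, with the principle that a low-degree polynomial in local operators creates little correlation.
That principle is known from area laws~\cite{AKLV} and was recently used for strong converses in~\cite{BT}.
For sequential processes, entropy bounds that are independent of the conditioning dimension are also provided by entropy accumulation~\cite{MFSR}, which we do not use.

Section~\ref{sec:prelim} sets up the models, and Section~\ref{sec:witness} develops the witness approach.
Sections~\ref{sec:EA} and~\ref{sec:SR} apply it to entanglement assistance and to shared randomness.
Section~\ref{sec:energy} treats energy constraints, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
All Hilbert spaces are separable, and channels are completely positive trace-preserving maps on trace-class operators.
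We write $\log$ for the binary logarithm, $\norm\cdot_1$ and $\norm\cdot_2$ for the trace and Hilbert--Schmidt norms, and $g(x)=(1+x)\log(1+x)-x\log x$.
Mutual information is defined by $I(\sys R:\sys B)_\omega=D(\omega\Vert\omega_{\sys R}\otimes\omega_{\sys B})$.
When $H(\sys R)<\infty$, we put $H(\sys R|\sys B)=H(\sys R)-I(\sys R:\sys B)$.
For a channel $\cT_{\sys A\to\sys B}$, the quantity $I(\rho,\cT)$ is $I(\sys R:\sys B)$ evaluated after applying $\cT$ to a purification of $\rho_{\sys A}$.

Given an orthonormal basis $(e_j)$, let $\Pi_k$ project onto its first $k$ vectors.
The \emph{cut-off channel} is $\xi\mapsto\Pi_k\xi\Pi_k+\tr[(I-\Pi_k)\xi]\proj{e_1}$.
If it is applied to finitely many subsystems of a fixed state, the result converges to that state in trace norm as $k\to\infty$.
Besides data processing, we use the following facts.
\begin{itemize}
\item[(F1)] $I(\rho,\cT)$ is concave in $\rho$, convex in $\cT$, and at most $2H(\rho)$. Moreover, $I(\rho_{\sys A^n},\cT^{\otimes n})\le\sum_iI(\rho_{\sys A_i},\cT)$~\cite{HS}.
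\item[(F2)] If $d_{\sys R}=d<\infty$, then $H(\sys R|\sys B)$ is concave in the state and $H(\sys R^n|\sys B^n)\le\sum_iH(\sys R_i|\sys B_i)$~\cite{Kuz}. With $x=\frac12\norm{\omega-\omega'}_1$, one has $|H(\sys R|\sys B)_\omega-H(\sys R|\sys B)_{\omega'}|\le2x\log d+g(x)$~\cite[Lemma~2]{Winter}.
\end{itemize}
The statements in (F2) pass from finite- to infinite-dimensional $\sys B$ by cut-offs. Indeed, $I(\sys R:\sys B)$ converges under cut-offs by data processing and lower semicontinuity.

\paragraph{Jamming models.}
A \emph{jammable channel} $\cN$ with $\ell<\infty$ rounds is a list of channels
\begin{equation}
\cN_j:\sys S_{j-1}\sys E_j\to\sys S_j\sys Z_j\quad(1\le j\le\ell),\qquad \sys S_0=\sys A,\quad\sys S_\ell=\sys B.
\end{equation}
In round $j$, Eve supplies $\sys E_j$ and receives $\sys Z_j$. The systems $\sys S_j$ are in transit and out of her reach.

An attack on $n$ uses starts with a quantum memory that is independent of the systems of the sender Alice and the receiver Bob, and it has $n\ell$ steps.
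In each step Eve applies an instrument to her memory, which may depend on her earlier outcomes.
Its outcome names an unfinished use, and its quantum output consists of her new memory and her input to the next round of that use.
The round is then executed, and its output $\sys Z_j$ joins her memory.
Let $\cJ_n$ be the set of channels $\sys A^n\to\sys B^n$ induced by such attacks.
\begin{itemize}
\item In the \emph{interactive} model, Eve may choose any channel in $\cJ_n$.
\item In the \emph{compound} model, she may choose any $\cT^{\otimes n}$ with $\cT\in\cJ_1$.
\end{itemize}
If $\ell=1$ and $\sys Z_1$ is trivial, then $\cJ_n=\{\cN^{\otimes n}(\cdot\otimes\sigma_{\sys E^n})\}$, and the interactive model is exactly the FQAVC.
The sets $\cJ_n$ have three closure properties.
\begin{itemize}
\item[(J1)] $\cJ_n$ is convex, is invariant under permutations of the uses, and contains all products of $n$ channels from $\cJ_1$.
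\item[(J2)] Feeding $n-k$ of the uses with a fixed state and discarding their outputs maps $\cJ_n$ into $\cJ_k$, because Eve can simulate those uses.
\item[(J3)] A block of $m$ uses is a jammable channel with $m\ell$ rounds. Its one-use set is $\cJ_m$, and its $k$-use set contains $\cJ_{km}$.
\end{itemize}
For (J3), the block keeps $m$ round counters in transit, and each input of Eve carries a label that is measured and names the use to be advanced.
If that use is finished, the first unfinished one is advanced with a fixed input.

\paragraph{Codes and capacities.}
An EA code of size $M$ consists of a shared state on $\sys K'\sys K$, encoding channels $\sys K'\to\sys A^n$ indexed by the messages, and a decoding measurement on $\sys B^n\sys K$.
In an SR code, $\sys K'$ and $\sys K$ are copies of a discrete random variable.
The \emph{error} of a code is the supremum, over the channels allowed in the model, of the error probability for a uniform message.
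For $*\in\{\EA,\SR\}$, the capacities $C^*_{\mathrm{int}}$ and $C^*_{\mathrm{comp}}$ are the suprema of the rates $r\ge0$ for which there are codes of size $\lceil2^{nr}\rceil$ with error tending to zero.
They may be infinite.
By (J1), $C^*_{\mathrm{int}}\le C^*_{\mathrm{comp}}$, and the AVC capacity, defined by product channels, lies between them.

\section{The witness approach}\label{sec:witness}
Throughout this section, $\psi_{\sys{RA}}$ is a state with $d=d_{\sys R}<\infty$ whose marginal $\psi_{\sys R}$ has smallest eigenvalue $\lambda>0$.
We put $\kappa=d/\lambda$, and $\omega_\cT=(\id\otimes\cT)(\psi^{\otimes n})$ for a channel $\cT_{\sys A^n\to\sys B^n}$.
For any state $\omega_{\sys{RB}}$, whatever its marginal on $\sys R$, let
\begin{equation}
F(\omega)=D(\omega\Vert\psi_{\sys R}\otimes\omega_{\sys B})=-H(\sys R|\sys B)_\omega-\tr(\omega_{\sys R}\log\psi_{\sys R}).
\end{equation}
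This function is convex, and it equals $I(\sys R:\sys B)_\omega$ when $\omega_{\sys R}=\psi_{\sys R}$.

A \emph{witness of width} $\Delta>0$ is a self-adjoint operator $W$ on $\sys{RB}$, with spectrum in an interval of length $\Delta$, such that
\begin{equation}
\tr(\omega W)\le F(\omega)\qquad\text{for all states }\omega_{\sys{RB}}.
\end{equation}
We write $W^{(n)}=\sum_{i=1}^nW_{\sys R_i\sys B_i}$ and let $P_t$ be the spectral projector of $W^{(n)}$ for $[t,\infty)$.

\begin{theorem}\label{thm:witness}
Let $W$ be a witness of width $\Delta$, let $n,M\in\mathbb N$ and $\epsilon\in(0,1)$, and set
\begin{equation}\label{eq:t}
t=\log M+\sqrt{8n\Delta\log(4\kappa)\ln(4/\epsilon)}+\log\frac{32\kappa}{\epsilon^3}.
\end{equation}
There is an EA code of size $M$, with channel input $\psi_{\sys A}^{\otimes n}$ for each message, whose error probability is at most
\begin{equation}
1-\tr(\omega_\cT P_t)+10\epsilon
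\end{equation}
for every message and every channel $\cT_{\sys A^n\to\sys B^n}$.
If $\sys R$ is classical in $\psi$, shared randomness suffices.
\end{theorem}

\paragraph{A change of measure.}
For a positive trace-class operator $Y$ on $\sys R^n\sys B^n$, define
\begin{equation}
\nu(Y)=\inf\{\tr\tau:\ \tau_{\sys B^n}\ge0,\ Y\le\psi_{\sys R}^{\otimes n}\otimes\tau\}.
\end{equation}
Every state $\omega$ on $\sys R^n\sys B^n$ satisfies
\begin{equation}\label{eq:mean}
\tr(\omega W^{(n)})\le\sum_iF(\omega_{\sys R_i\sys B_i})\le D(\omega\Vert\psi_{\sys R}^{\otimes n}\otimes\omega_{\sys B^n})\le\log\nu(\omega).
\end{equation}
The second step is (F2).
The third holds because $\omega_{\sys B^n}$ minimizes $D(\omega\Vert\psi_{\sys R}^{\otimes n}\otimes\tau)$ over states $\tau$, and $\omega\le c\sigma$ implies $D(\omega\Vert\sigma)\le\log c$.
The next lemma turns this bound on the mean of $W^{(n)}$ into a bound on its tail.

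\begin{lemma}\label{lem:tilt}
Let $Y\ge0$ satisfy $\tr Y\le1$ and $\tr(YP_t)\ge\delta$, where $t\in\mathbb R$ and $\delta\in(0,1)$. Then
\begin{equation}
t\le\log\nu(Y)+\log\frac{4\kappa}\delta+2\sqrt{n\Delta\log(4\kappa)\ln(1/\delta)}.
\end{equation}
\end{lemma}
\begin{proof}
Let the spectrum of $W$ lie in $[w_+-\Delta,w_+]$.
Since $P_t\ne0$, we have $t\le nw_+$.
We may assume $t\ge n(w_+-\Delta)$, because raising $t$ to this value keeps $P_t=I$.
Put
\begin{equation}
X=I-\frac{w_+I-W}{2\Delta},\qquad\bar X=\frac1n\sum_iX_i,\qquad x=1-\frac{w_+-t/n}{2\Delta},
\end{equation}
where $X_i$ acts on $\sys R_i\sys B_i$.
Then $\frac12I\le X\le I$ and $x\in[\frac12,1]$, and $P_t$ is the spectral projector of $\bar X$ for $[x,\infty)$.

We first show that, for every positive trace-class $Y$,
\begin{equation}\label{eq:local}
\nu(\bar XY\bar X)\le\kappa\,\nu(Y).
\end{equation}
Averaging over the $d^2$ Weyl unitaries on $\sys R$ shows that any positive trace-class operator $T_{\sys{RC}}$ obeys $T\le d\,I_{\sys R}\otimes T_{\sys C}\le\kappa\,\psi_{\sys R}\otimes T_{\sys C}$.
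Hence $Y\le\psi_{\sys R}^{\otimes n}\otimes\tau$ implies
\begin{equation}
X_iYX_i\le\kappa\,\psi_{\sys R}^{\otimes n}\otimes\tau_i,\qquad
\tau_i=\tr_{\sys R_i}[X_i(\psi_{\sys R_i}\otimes\tau)X_i],\qquad\tr\tau_i\le\tr\tau.
\end{equation}
Expanding $\sum_i(X_i-\bar X)Y(X_i-\bar X)\ge0$ gives $\bar XY\bar X\le\frac1n\sum_iX_iYX_i$, and~\eqref{eq:local} follows.

Now let $m_j=\tr(Y\bar X^j)$. For an integer $k\ge1$, consider the state $\omega=\bar X^kY\bar X^k/m_{2k}$.
We have $m_{2k}\ge\delta x^{2k}\ge\delta4^{-k}$, so~\eqref{eq:local} gives $\nu(\omega)\le(4\kappa)^k\nu(Y)/\delta$.
Since $m_0\le1$, H\"older's inequality gives $m_{2k+1}\ge m_{2k}^{1+1/(2k)}$. Therefore
\begin{equation}
\tr(\omega\bar X)=\frac{m_{2k+1}}{m_{2k}}\ge\delta^{1/(2k)}x\ge x-\frac{\ln(1/\delta)}{2k},
\end{equation}
which says that $\tr(\omega W^{(n)})\ge t-n\Delta\ln(1/\delta)/k$.
Inserting both estimates into~\eqref{eq:mean} yields
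\begin{equation}
t\le\log\nu(Y)+\log\frac1\delta+k\log(4\kappa)+\frac{n\Delta\ln(1/\delta)}k.
\end{equation}
Take $k=\lceil\sqrt{n\Delta\ln(1/\delta)/\log(4\kappa)}\,\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
Write $P=P_t$ and $\gamma=M/\epsilon$. We may assume $P\neq0$, since otherwise the bound is trivial.

\emph{Step 1: one pair of states.}
Let $\omega_{\sys R^n\sys B^n}$ and $\tau_{\sys B^n}$ be arbitrary states.
Put $\sigma_\tau=\psi_{\sys R}^{\otimes n}\otimes\tau$, and let $\Omega$ be the positive part of $\omega-\gamma\sigma_\tau$.
We claim that
\begin{equation}\label{eq:pair}
\tr\Omega\ge\tr(\omega P)-\epsilon.
\end{equation}
The argument is a variant of the smoothing in~\cite{DR}.
Douglas' lemma~\cite{Douglas} states that $SS^\dagger\le TT^\dagger$ implies $S=TC$ for a contraction $C$.
As $\omega\le\gamma\sigma_\tau+\Omega$, it applies to $S=\sqrt\omega$ and the row operator $T=(\sqrt{\gamma\sigma_\tau}\ \ \sqrt\Omega)$. This gives
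\begin{equation}
\sqrt\omega=a+b,\qquad aa^\dagger\le\gamma\sigma_\tau,\qquad bb^\dagger\le\Omega.
\end{equation}
Here $\norm b_2^2\le\tr\Omega\le1$, so $\norm a_2\le2$.
Thus $Y=aa^\dagger/4$ has $\tr Y\le1$ and $\nu(Y)\le\gamma/4$.
If $\tr(YP)\ge\epsilon^2/16$, then Lemma~\ref{lem:tilt} and~\eqref{eq:t} would give $t\le t-1$.
Hence $\norm{Pa}_2\le\epsilon/2$, and
\begin{equation}
\sqrt{\tr(\omega P)}=\norm{P\sqrt\omega}_2\le\epsilon/2+\sqrt{\tr\Omega}.
\end{equation}
Both square roots lie in $[0,1]$, so~\eqref{eq:pair} follows.

\emph{Step 2: one test for all pairs.}
The operators $0\le Q\le I$ form a convex, weak-$*$ compact set.
The function $\tr[\omega(Q-P)]-\gamma\tr(\sigma_\tau Q)$ is affine and weak-$*$ continuous in $Q$, and it is affine and trace-norm continuous in $(\omega,\tau)$.
By~\eqref{eq:pair}, its maximum over $Q$ is always at least $-\epsilon$.
Sion's minimax theorem~\cite{Sion}, which needs only one of the two sets to be compact, gives a single $Q$ with
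\begin{equation}
\tr[\omega(Q-P)]-\gamma\tr(\sigma_\tau Q)\ge-\epsilon\qquad\text{for all states }\omega,\tau.
\end{equation}
Dropping the second term gives the first inequality below, and choosing $\omega$ supported on the range of $P$ gives the second:
\begin{equation}\label{eq:test}
Q\ge P-\epsilon I,\qquad\tr(\sigma_\tau Q)\le\epsilon^2/M\quad\text{for all states }\tau.
\end{equation}

\emph{Step 3: the code.}
We use position-based coding~\cite{AJW}.
Alice and Bob share $M$ copies of $\psi^{\otimes n}$, and Alice sends her part of copy $m$ to transmit the message $m$.
If $\sys R$ is classical, these copies can be prepared from shared randomness.
Let $Q_m$ be $Q$ acting on $\sys B^n$ and Bob's part of copy $m$, and put $\Sigma=\sum_mQ_m+\epsilon^2I$.
Bob measures with the operators $\Sigma^{-1/2}Q_m\Sigma^{-1/2}$, completed arbitrarily to a measurement.

The Hayashi--Nagaoka inequality~\cite[Lemma~2]{HN} states that, for $0\le S\le I$ and $T\ge0$ with $S+T$ invertible,
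\begin{equation}
I-(S+T)^{-1/2}S(S+T)^{-1/2}\le(1+\epsilon)(I-S)+(2+\epsilon+\epsilon^{-1})T.
\end{equation}
We take $S=Q_m$ and $T=\Sigma-Q_m$.
When $m$ is sent through $\cT$, the state seen by $Q_m$ is $\omega_\cT$, and the state seen by every other $Q_{m'}$ is $\psi_{\sys R}^{\otimes n}\otimes(\omega_\cT)_{\sys B^n}$.
By~\eqref{eq:test}, the error probability is at most
\begin{equation*}
\tr[\omega_\cT(I-Q)]+\epsilon+\frac4\epsilon\cdot2\epsilon^2\le1-\tr(\omega_\cT P)+10\epsilon.\qedhere
\end{equation*}
\end{proof}

\paragraph{Existence of witnesses.}
Witnesses come from the following form of the Hahn--Banach sandwich theorem, in which uniform continuity takes the place of compactness.

\begin{lemma}\label{lem:sep}
Let $f$ be a concave real function on the states of a system, with $|f(\xi)-f(\xi')|\le L\norm{\xi-\xi'}_1+\eta$ for all $\xi,\xi'$.
Let $\mathcal G$ be a nonempty convex set of pairs $(\xi,s)$, where $\xi$ is a state and $s\ge f(\xi)$.
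Then there is a self-adjoint $Y$, with spectrum in an interval of length $2L$, such that
\begin{equation}
f(\xi)\le\tr(\xi Y)\ \text{ for all states }\xi,\qquad\tr(\xi Y)\le s+\eta\ \text{ for all }(\xi,s)\in\mathcal G.
\end{equation}
\end{lemma}
\begin{proof}
On the real Banach space of self-adjoint trace-class operators, let $\tilde f(z)=\sup_\xi\{f(\xi)-L\norm{z-\xi}_1\}$.
This function is finite, concave and $L$-Lipschitz, and $f\le\tilde f\le f+\eta$ on states.
The open convex set $\{(z,s):s<\tilde f(z)\}$ is disjoint from $\mathcal G+(0,\eta)$, so a closed hyperplane separates the two.
Since $\tilde f$ is finite everywhere, the hyperplane is the graph of a continuous affine function $z\mapsto c+\tr(zY_0)$.
This function dominates $\tilde f(z)\ge\tilde f(0)-L\norm z_1$, which forces $\norm{Y_0}\le L$.
Take $Y=Y_0+cI$.
\end{proof}

\begin{corollary}\label{cor:witness}
Let $\mathcal K$ be a nonempty convex set of states on $\sys{RB}$, and let $u\in(0,1]$.
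There is a witness $W$ of width $\Delta_u=\log(4\kappa^2/u)$ with $\tr(\omega W)\ge\inf_{\mathcal K}F-2u$ for all $\omega\in\mathcal K$.
\end{corollary}
\begin{proof}
The concave function $g$ lies below its tangent at $u$, that is, $g(x)\le x\log(1+1/u)+\log(1+u)$.
For $x=\frac12\norm{\omega-\omega'}_1$, fact (F2) therefore gives
\begin{equation}
|F(\omega)-F(\omega')|\le x\log(d^2/\lambda)+g(x)\le x\Delta_u+2u.
\end{equation}
Apply Lemma~\ref{lem:sep} to $f=-F$ and $\mathcal G=\mathcal K\times\{-\inf_{\mathcal K}F\}$, and put $W=-Y$.
\end{proof}

\section{Entanglement-assisted classical capacity}\label{sec:EA}
This section proves our main result, first the converse and then achievability.

\begin{theorem}\label{thm:EA}
For every jammable channel $\cN$ on separable Hilbert spaces,
\begin{equation}\label{eq:EA}
C^\EA_{\mathrm{int}}(\cN)=C^\EA_{\mathrm{comp}}(\cN)=I_*(\cN)\coloneqq\sup_{\rank\rho<\infty}\ \inf_{\cT\in\cJ_1}I(\rho,\cT).
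\end{equation}
Every rate below $I_*(\cN)$ is achievable with exponentially small error, even if Eve knows the message.
\end{theorem}

For an FQAVC this is~\eqref{eq:intro}, which reduces to~\eqref{eq:CYB} when $d_{\sys A}<\infty$.
If $\ell=1$, the set $\cJ_1$ does not depend on what Eve receives.
Handing her the whole environment after each use of an FQAVC therefore leaves the EA capacity unchanged.

\subsection{Converse bound}
\begin{proposition}\label{prop:converse}
Every EA code of size $M$ for $n$ uses with error at most $\epsilon<1$ in the compound model satisfies $(1-\epsilon)\log M\le nI_*(\cN)+1$.
\end{proposition}
\begin{proof}
Let $\theta_{\sys{MKA}^n}$ be the state of the uniform message, Bob's share and the channel input, and let $\bar\rho=\frac1n\sum_i\theta_{\sys A_i}$.
Note that $\theta_{\sys{MK}}=\theta_{\sys M}\otimes\theta_{\sys K}$.
If the error probability on $\cT^{\otimes n}$ is at most $\epsilon$, then Fano's inequality, this independence, data processing and (F1) give
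\begin{equation}\label{eq:fano}
(1-\epsilon)\log M-1\le I(\sys M:\sys B^n\sys K)\le I(\sys{MK}:\sys B^n)\le I(\theta_{\sys A^n},\cT^{\otimes n})\le nI(\bar\rho,\cT).
\end{equation}
Fix $\eta>0$ and append to the encoder a cut-off channel on each $\sys A_i$, so large that $\theta$ changes by at most $\eta$ in trace norm.
The error probability then grows by at most $\eta$ on every channel.
The new average input $\bar\rho$ has finite rank and does not depend on $\cT$.
Apply~\eqref{eq:fano} to the new code, take the infimum over $\cT\in\cJ_1$, bound it by $I_*(\cN)$, and let $\eta\to0$.
\end{proof}

\subsection{Achievability bound}
By Theorem~\ref{thm:witness}, it suffices to show that no attack makes $W^{(n)}$ small.
This follows from a product rule for positive observables.
In finite dimensions, such rules are known from the semidefinite duality of quantum strategies~\cite{GW}.
The proof below adapts the round-by-round dual certificates of Kitaev's coin-flipping bound (see~\cite{ABDR}), with Lemma~\ref{lem:sep} in place of semidefinite duality.

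\begin{lemma}\label{lem:product}
For every state $\psi_{\sys{RA}}$, every bounded $X\ge0$ on $\sys{RB}$ and every $\cT\in\cJ_n$,
\begin{equation}
\tr(\omega_\cT X^{\otimes n})\le v^n,\qquad\text{where }v=\sup_{\cT'\in\cJ_1}\tr(\omega_{\cT'}X).
\end{equation}
\end{lemma}
\begin{proof}
Enlarge $\sys R$ so that $\psi$ is pure.
Include the Stinespring environments of $\cN_1,\dots,\cN_j$ in $\sys S_j$, so that round $j$ is an isometry $U_j$.
The operator $X$ acts trivially on the added systems, so neither side of the claim changes.

Consider one use.
For a state $\xi$ on $\sys{RS}_j$, let $f_j(\xi)$ be the supremum of the final expectation of $X$ over Eve's strategies for rounds $j+1,\dots,\ell$, when she starts with a system purifying $\xi$.
Then $0\le f_j\le\norm X$, $f_0(\psi)=v$ and $f_\ell(\xi)=\tr(\xi X)$.
From a purification Eve can produce any extension of $\xi$, including one that tells her the component of a mixture.
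Hence $f_j$ is concave.
By Uhlmann's theorem, $|f_j(\xi)-f_j(\xi')|\le2\norm X\norm{\xi-\xi'}_1^{1/2}$.
So for every $\eta>0$, the function $f_j$ satisfies the hypothesis of Lemma~\ref{lem:sep} with some $L$.
Finally, every state $\chi$ on $\sys{RS}_{j-1}\sys E_j$ satisfies
\begin{equation}\label{eq:bellman}
f_j(\tr_{\sys Z_j}U_j\chi U_j^\dagger)\le f_{j-1}(\tr_{\sys E_j}\chi).
\end{equation}
Indeed, Eve can turn her purification of $\tr_{\sys E_j}\chi$ into one of $\chi$ and submit $\sys E_j$, after which she again holds a purifying system.

Fix $\eta>0$. We construct bounded operators $Y_j$ on $\sys{RS}_j$ with $f_j(\xi)\le\tr(\xi Y_j)$ for all $\xi$.
Lemma~\ref{lem:sep} with $\mathcal G=\{(\psi,v)\}$ gives $Y_0$ with $\tr(\psi Y_0)\le v+\eta$.
Given $Y_{j-1}$, apply the lemma to $f_j$ and the convex set of all pairs
\begin{equation}
\bigl(\tr_{\sys Z_j}U_j\chi U_j^\dagger,\ \tr[\chi(Y_{j-1}\otimes I_{\sys E_j})]\bigr),
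\end{equation}
which is admissible by~\eqref{eq:bellman}.
This gives $Y_j$ with $U_j^\dagger(Y_j\otimes I)U_j\le Y_{j-1}\otimes I+\eta I$.
The positive operators $Y_j'=Y_j+(\ell-j)\eta I$ then satisfy
\begin{equation}\label{eq:cert}
\tr(\psi Y_0')\le v+(\ell+1)\eta,\qquad U_j^\dagger(Y_j'\otimes I_{\sys Z_j})U_j\le Y_{j-1}'\otimes I_{\sys E_j},\qquad Y_\ell'\ge X.
\end{equation}

Now follow an attack on $n$ uses.
After any step, let $\theta_h$ be the unnormalized global state for the sequence $h$ of Eve's outcomes so far, and let $j_i(h)$ be the number of completed rounds of use $i$.
Consider the potential
\begin{equation}
\sum_h\tr\Bigl[\theta_h\Bigl(I_{\mathrm{Eve}}\otimes\bigotimes_{i=1}^nY'_{j_i(h)}\Bigr)\Bigr].
\end{equation}
An instrument on Eve's memory leaves it unchanged.
Executing a round does not increase it, because the middle inequality in~\eqref{eq:cert} is preserved under tensoring with the positive operators of the other uses.
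The potential starts at $\tr(\psi Y_0')^n$ and ends at a value of at least $\tr(\omega_\cT X^{\otimes n})$.
Letting $\eta\to0$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:ach}
Let $\psi$ and $\kappa$ be as in Section~\ref{sec:witness}, and put $q=\inf_{\cT\in\cJ_1}I(\sys R:\sys B)_{\omega_\cT}$.
Let $u\in(0,1]$ and $\epsilon\in(0,1)$. If
\begin{equation}\label{eq:finite}
\log M\le n(q-2u)-4\log\Bigl(\frac{4\kappa^2}u\Bigr)\sqrt{n\ln\frac4\epsilon}-\log\frac{32\kappa}{\epsilon^3},
\end{equation}
then some EA code of size $M$ has error probability at most $11\epsilon$ for every message and every $\cT\in\cJ_n$.
If $\sys R$ is classical in $\psi$, shared randomness suffices.
\end{proposition}
\begin{proof}
Take the witness of Corollary~\ref{cor:witness} for $\mathcal K=\{\omega_\cT:\cT\in\cJ_1\}$, and put $w=q-2u$.
Hoeffding's lemma gives $\tr(\omega e^{-sW})\le\exp(-sw+s^2\Delta_u^2/8)$ for $\omega\in\mathcal K$ and $s>0$.
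Apply Lemma~\ref{lem:product} to $X=e^{-sW}$, use Markov's inequality, and optimize $s$.
For every $\cT\in\cJ_n$ and $a>0$, this gives
\begin{equation}
1-\tr(\omega_\cT P_{nw-a})\le\exp\Bigl(-\frac{2a^2}{n\Delta_u^2}\Bigr).
\end{equation}
The right-hand side equals $\epsilon$ for $a=\Delta_u\sqrt{n\ln(1/\epsilon)/2}$.
Since $\log(4\kappa)\le\Delta_u$ and $\sqrt8+1/\sqrt2<4$, condition~\eqref{eq:finite} ensures that the threshold in~\eqref{eq:t} is at most $nw-a$.
Theorem~\ref{thm:witness} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EA}]
Proposition~\ref{prop:converse} gives $C^\EA_{\mathrm{int}}\le C^\EA_{\mathrm{comp}}\le I_*$.
For $r<I_*$, choose $\rho$ of finite rank with $q=\inf_\cT I(\rho,\cT)>r$, and let $\psi$ purify $\rho$ with $d=\rank\rho$.
Fix $u$ with $q-2u>r$.
For sufficiently small $\beta>0$ and all large $n$, condition~\eqref{eq:finite} holds with $M=\lceil2^{nr}\rceil$ and $\epsilon=e^{-\beta n}$.
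The error bound holds for every pair of a message and a channel, so it does not matter whether Eve knows the message.
\end{proof}

The same bound gives a finite-blocklength estimate that is uniform over channels, a refinement suggested in~\cite[Section~7]{CYB}.

\begin{corollary}\label{cor:finite}
There is an absolute constant $c$ with the following property.
If $d_{\sys A}<\infty$, then for all $n$ and $\epsilon\in(0,1)$ there is an EA code with error at most $\epsilon$ in the interactive model and
\begin{equation}
\log M\ge nI_*(\cN)-c\log(2nd_{\sys A})\sqrt{n\log(2/\epsilon)}.
\end{equation}
\end{corollary}
\begin{proof}
Since $I_*\le2\log d_{\sys A}$, we may assume $\log(2/\epsilon)\le n$; otherwise $M=1$ suffices for $c\ge2$.
Choose $\rho$ within $1/n$ of the supremum in~\eqref{eq:EA}, and let $\psi$ purify $(1-\frac1n)\rho+\frac I{nd_{\sys A}}$.
Then $\kappa\le nd_{\sys A}^2$, and concavity gives $nq\ge nI_*-1-2\log d_{\sys A}$.
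Apply Proposition~\ref{prop:ach} with $u=1/n$ and with $\epsilon/11$ in place of $\epsilon$.
\end{proof}

\begin{remark}\label{rem:sharp}
The form of~\eqref{eq:EA} cannot be simplified, even for a classical channel with a non-interactive jammer.
Let Alice's letters be the pairs $(j,y)$ with $j\ge1$ and $y\in\{0,1\}^{2^j}$, and let Eve's letters be the integers $k\ge1$.
The channel measures both inputs. It outputs $(j,y)$ if $j>k$, and an erasure symbol otherwise.
For any fixed code, the probability that all uses are erased tends to one as $k\to\infty$.
Every code of size $M$ thus has error at least $1-1/M$, and all capacities vanish.

On the other hand, fix a state $\sigma_{\sys E}$.
By choosing $j$ large, Alice sends any number of messages in one use of $\cN_\sigma$ with arbitrarily small error.
Hence $\inf_\sigma\sup_{\rank\rho<\infty}I(\rho,\cN_\sigma)=\infty$.
The identity of~\cite[Theorem~1]{CYB}, which equates the best code size against all $\sigma$ with the infimum of the best code sizes for known $\sigma$, also fails here.
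Finally, let $\rho$ assign probability $2^{-j}$ to $j$, with $y$ uniform given $j$.
Then $I(\rho,\cN_\sigma)\ge\sum_j2^{-j}\Pr_\sigma[k<j]\,2^j=\infty$ for every $\sigma$, so the right-hand side of~\eqref{eq:CYB} is infinite.
\end{remark}

\section{Shared-randomness-assisted classical capacities}\label{sec:SR}
Proposition~\ref{prop:ach} already covers classical reference systems, so only short additional arguments are needed.

\subsection{CQ channels}
A jammable channel is \emph{classical-quantum} if $\cN_1$ begins by measuring $\sys A$ in a fixed, possibly infinite, orthonormal basis $\{|x\rangle\}$.
We identify a distribution $p$ with the corresponding diagonal state.
Then $I(p,\cT)$ is the Holevo information $I(\sys X:\sys B)$.

\begin{theorem}\label{thm:CQ}
For every classical-quantum jammable channel on separable Hilbert spaces,
\begin{equation}
C^\SR_{\mathrm{int}}(\cN)=C^\SR_{\mathrm{comp}}(\cN)=\sup_{|\operatorname{supp}p|<\infty}\ \inf_{\cT\in\cJ_1}I(p,\cT).
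\end{equation}
\end{theorem}
\begin{proof}
\emph{Converse.}
We may assume that the encoder outputs diagonal states.
Use the cut-off in the basis $\{|x\rangle\}$ in the proof of Proposition~\ref{prop:converse}.
Then $\bar\rho$ is a finitely supported distribution.

\emph{Achievability.}
Apply Proposition~\ref{prop:ach} to $\psi=\sum_xp(x)\proj x_{\sys R}\otimes\proj x_{\sys A}$, with $\sys R$ spanned by the support of $p$.
\end{proof}

\subsection{General quantum channels}
For quantum inputs, let
\begin{equation}
q_n=\sup_{\rho_{\sys{XA}^n}}\ \inf_{\cT\in\cJ_n}I(\sys X:\sys B^n)_{(\id\otimes\cT)(\rho)},
\end{equation}
where $\sys X$ is classical with a finite alphabet of arbitrary size.

\begin{theorem}\label{thm:QQ}
For every jammable channel on separable Hilbert spaces,
\begin{equation}\label{eq:QQ}
C^\SR_{\mathrm{int}}(\cN)=\lim_{n\to\infty}\frac{q_n}n=\sup_{n}\frac{q_n}n.
\end{equation}
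If $d_{\sys B}<\infty$, this value also equals $C^\SR_{\mathrm{comp}}(\cN)$.
\end{theorem}
\begin{proof}
\emph{Converse.}
At an arbitrarily small cost in error, the shared variable takes finitely many values.
The first two steps of~\eqref{eq:fano} hold for every $\cT\in\cJ_n$.
With $\sys X=\sys{MK}$, they give $(1-\epsilon)\log M\le q_n+1$.
Hence $C^\SR_{\mathrm{int}}\le\liminf_nq_n/n$.

\emph{Achievability.}
By (J3), Proposition~\ref{prop:ach} applies to blocks of $m$ uses with $\psi=\rho_{\sys{XA}^m}$.
By (J2), leftover uses can be ignored.
Thus $C^\SR_{\mathrm{int}}\ge q_m/m$ for every $m$, which proves~\eqref{eq:QQ}.

\emph{Comparison with the compound channel.}
Let $d_{\sys B}<\infty$, $0<r<C^\SR_{\mathrm{comp}}$ and $0<\epsilon<1/2$.
For large $m$, take a compound SR code for $m$ uses with rate at least $r$ and error at most $\epsilon$.
Using cut-offs, we can choose it so that its shared variable takes finitely many values and its inputs lie in $\sys A_0^{\otimes m}$ for a finite-dimensional subspace $\sys A_0$.
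Let $J(\cT)$ be the normalized Choi state of $\cT$ with each input restricted to $\sys A_0$.
The error probability of the code is a linear function $e$ of this finite-dimensional state.

We claim that there is $N\ge m$ such that, for every permutation-covariant $\cT\in\cJ_N$, the $m$-site marginal of $J(\cT)$ has $e\le2\epsilon$.
Otherwise, choose a counterexample for each $N$, and pass to a subsequence along which the $k$-site marginals converge for every $k$.
The limits are consistent and permutation invariant.
By the quantum de Finetti theorem~\cite{HM}, they equal $\int\xi^{\otimes k}\,d\mu(\xi)$ for a probability measure $\mu$.
By (J2) and Lemma~\ref{lem:product},
\begin{equation}
\int\tr(\xi X)^k\,d\mu(\xi)\le\Bigl(\sup_{\cT\in\cJ_1}\tr[J(\cT)X]\Bigr)^k\qquad\text{for all }X\ge0\text{ and }k\ge1.
\end{equation}
Taking $k$th roots and letting $k\to\infty$ shows that every $\xi$ in the support of $\mu$ satisfies $\tr(\xi X)\le\sup_\cT\tr[J(\cT)X]$.
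Adding multiples of $I$ extends this to all self-adjoint $X$.
So $\xi$ lies in the closure of the convex set $J(\cJ_1)$, and $e(\xi^{\otimes m})\le\epsilon$.
This contradicts $\int e(\xi^{\otimes m})\,d\mu\ge2\epsilon$ and proves the claim.

Now let $n=km+N-m$.
Prepare $k$ codewords with independent messages and shared variables, add $N-m$ maximally mixed states on $\sys A_0$, and permute the $n$ systems uniformly at random.
Let $\sys X$ record the messages, the shared variables and the permutation.
Undoing the permutation at the output turns any $\cT\in\cJ_n$, on average, into a permutation-covariant element of $\cJ_n$.
By (J2), any one codeword together with the $N-m$ added systems then sees a permutation-covariant element of $\cJ_N$.
By the claim, each message can be decoded from $\sys B^n$, the shared variables and the permutation with error probability at most $2\epsilon$.
Independence of the messages and Fano's inequality give $q_n\ge k[(1-2\epsilon)mr-1]$.
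Letting $k\to\infty$, then $m\to\infty$ and $\epsilon\to0$, we obtain $C^\SR_{\mathrm{int}}\ge r$ from~\eqref{eq:QQ}.
\end{proof}

\section{Generalization to energy-constrained systems}\label{sec:energy}
In this section the jammer is not interactive, so $\cN_{\sys{AE}\to\sys B}$ is an FQAVC.
Let $G_{\sys A},G_{\sys E}\ge0$ be self-adjoint, possibly unbounded Hamiltonians.
Fix budgets $\Gamma_{\sys A}>\inf\operatorname{spec}G_{\sys A}$ and $\Gamma_{\sys E}>\inf\operatorname{spec}G_{\sys E}$, and put
\begin{equation}
\mathcal D_{\sys A}=\{\rho:\tr(\rho G_{\sys A})\le\Gamma_{\sys A}\},\qquad\mathcal D_{\sys E}=\{\sigma:\tr(\sigma G_{\sys E})\le\Gamma_{\sys E}\}.
\end{equation}
The average input $\bar\rho$ of a code must lie in $\mathcal D_{\sys A}$.
Eve may use any state on $\sys E^n$ that is supported on the spectral subspace where $\sum_iG_{\sys E_i}\le n\Gamma_{\sys E}$.
We denote the resulting capacity by $C^\EA(\cN;\Gamma_{\sys A},\Gamma_{\sys E})$.

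\begin{theorem}\label{thm:energy}
If $\tr e^{-\beta G_{\sys A}}<\infty$ for all $\beta>0$, then
\begin{equation}
C^\EA(\cN;\Gamma_{\sys A},\Gamma_{\sys E})=\max_{\rho\in\mathcal D_{\sys A}}\,\inf_{\sigma\in\mathcal D_{\sys E}}I(\rho,\cN_\sigma)=\inf_{\sigma\in\mathcal D_{\sys E}}\,\max_{\rho\in\mathcal D_{\sys A}}I(\rho,\cN_\sigma).
\end{equation}
\end{theorem}
\begin{proof}
Under this assumption $\mathcal D_{\sys A}$ is compact~\cite{Holevo}.
Moreover, if $\sys R$ is a copy of $\sys A$, then $H(\sys R)$ and $H(\sys R|\sys B)$ are bounded and uniformly continuous on the states with $\omega_{\sys R}\in\mathcal D_{\sys A}$~\cite[Lemmas~15 and~16]{Winter}.
In an eigenbasis $(e_j)$ of $G_{\sys A}$, the purification $\sum_je_j\otimes\sqrt\rho\,e_j$ depends continuously on $\rho$, and its two marginals have the same energy.
So the functions $\rho\mapsto I(\rho,\cN_\sigma)$ are uniformly bounded and equicontinuous on $\mathcal D_{\sys A}$, and $I(\rho,\cN_\sigma)$ is continuous in $\sigma$.
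The maxima are therefore attained, and the second equality follows from (F1) and Sion's theorem.

\emph{Converse.}
Suppose that $\tr(\sigma G_{\sys E})<\Gamma_{\sys E}$.
By the weak law of large numbers, the weight of $\sigma^{\otimes n}$ on Eve's allowed subspace tends to one.
So $\sigma^{\otimes n}$ is within $o(1)$ of an allowed state in trace norm, and~\eqref{eq:fano} bounds the capacity by $\max_\rho I(\rho,\cN_\sigma)$.
If $\tr(\sigma G_{\sys E})=\Gamma_{\sys E}$, mix $\sigma$ with a vanishing fraction of a state of lower energy, and use convexity and boundedness.

\emph{Achievability.}
Order the basis $(e_j)$ by energy, so that cut-offs do not increase the energy.
By equicontinuity, it suffices to achieve $q=\inf_{\sigma\in\mathcal D_{\sys E}}I(\rho,\cN_\sigma)$ for $\rho\in\mathcal D_{\sys A}$ of finite rank.
Let $\psi$ purify $\rho$ with $d=\rank\rho$, and define the channel $\Phi(\sigma)=(\id\otimes\cN)(\psi\otimes\sigma)$.
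For $u\in(0,1]$, take the witness $W$ of Corollary~\ref{cor:witness} for $\mathcal K=\Phi(\mathcal D_{\sys E})$.
Put $V=W-(q-2u)I$ and $v=\max\{1,\norm V\}$.

The function $\Gamma\mapsto\inf\{\tr[\Phi(\sigma)V]:\tr(\sigma G_{\sys E})\le\Gamma\}$ is convex and nonincreasing.
It is finite near $\Gamma_{\sys E}$ and nonnegative at $\Gamma_{\sys E}$.
A subgradient $-\mu\le0$ at this point gives
\begin{equation}
\tr[\Phi(\sigma)V]\ge-\mu\,[\tr(\sigma G_{\sys E})-\Gamma_{\sys E}]\qquad\text{for all }\sigma\text{ of finite energy}.
\end{equation}
Fix $n$ and restrict $\Phi$ to the spectral subspace $\sys E_0$ where $G_{\sys E}\le n\Gamma_{\sys E}$.
On this subspace $G_{\sys E}$ is bounded, and every allowed state is supported on $\sys E_0^{\otimes n}$.
For $0<s\le1/v$ we have $e^{-sV}\le(1+s^2v^2)I-sV$. Hence, on $\sys E_0$,
\begin{equation}
0\le\Phi^*(e^{-sV})\le(1+s^2v^2)I+s\mu(G_{\sys E}-\Gamma_{\sys E}I)\le e^{s^2v^2}e^{s\mu(G_{\sys E}-\Gamma_{\sys E}I)}.
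\end{equation}
Take the $n$th tensor power and evaluate it on an allowed state $\sigma_{\sys E^n}$.
For $\omega=\Phi^{\otimes n}(\sigma)$, this gives $\tr[\omega\,(e^{-sV})^{\otimes n}]\le e^{ns^2v^2}$.
Markov's inequality with $s=u/(2v^2)$ yields
\begin{equation}
1-\tr(\omega P_{n(q-3u)})\le e^{-nu^2/(4v^2)}.
\end{equation}
By Theorem~\ref{thm:witness}, every rate below $q-3u$ is achievable with channel input $\rho^{\otimes n}$, which meets Alice's constraint.
Let $u\to0$.
\end{proof}

As an application, we obtain the entanglement-assisted counterpart of the result of~\cite{SN}.

\begin{corollary}\label{cor:bosonic}
Let $\cN$ be the beam splitter $\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat e$ with $0<\eta<1$, let both Hamiltonians be photon numbers, and let $\Gamma_{\sys A},\Gamma_{\sys E}>0$.
Put $\Gamma_{\sys B}=\eta\Gamma_{\sys A}+(1-\eta)\Gamma_{\sys E}$ and $\Theta=\sqrt{(\Gamma_{\sys A}+\Gamma_{\sys B}+1)^2-4\eta\Gamma_{\sys A}(\Gamma_{\sys A}+1)}$. Then
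\begin{equation}\label{eq:bosonic}
C^\EA(\cN;\Gamma_{\sys A},\Gamma_{\sys E})=g(\Gamma_{\sys A})+g(\Gamma_{\sys B})-g\Bigl(\frac{\Theta+\Gamma_{\sys B}-\Gamma_{\sys A}-1}2\Bigr)-g\Bigl(\frac{\Theta-\Gamma_{\sys B}+\Gamma_{\sys A}-1}2\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
Let $\sigma$ be thermal with mean photon number $\Gamma_{\sys E}$.
Then $\max_\rho I(\rho,\cN_\sigma)$ equals the right-hand side of~\eqref{eq:bosonic} and is attained by the thermal state $\rho$ with mean $\Gamma_{\sys A}$~\cite{HW,GLMS}.
By Theorem~\ref{thm:energy}, it remains to show that no $\sigma'\in\mathcal D_{\sys E}$ gives a smaller value for this $\rho$.

Since $\rho$ is phase invariant, $I(\rho,\cN_{\sigma'})$ does not change under phase rotations of $\sigma'$.
By convexity, averaging $\sigma'$ over the four rotations by multiples of $\pi/2$ does not increase it.
The averaged state has the first and second moments of a thermal state with some mean $\Gamma'\le\Gamma_{\sys E}$.
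Among states of $\sys{RB}$ with given first and second moments, the Gaussian one maximizes $H(\sys R|\sys B)$~\cite{EW}.
Replacing the averaged state by that thermal state therefore does not increase $I$ either.
Finally, raising $\Gamma'$ to $\Gamma_{\sys E}$ amounts to adding Gaussian noise at the output, so data processing completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A single bounded observable suffices to control a convex family of attacks, whatever the dimensions involved.
It reduces assisted coding against a quantum jammer to a tail bound for a sum of commuting operators.
We proved such tail bounds for interactive jammers and for energy-constrained non-interactive jammers.
This extends the three capacity formulas of~\cite{CYB} to arbitrary separable systems, with the single-letter suprema taken over inputs of finite rank.

Some questions are left open.
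For general quantum inputs and an infinite-dimensional receiver, we have not shown that the regularized formula~\eqref{eq:QQ} equals the compound capacity.
Our converses are weak converses, and we have not determined the optimal rates at a fixed error in infinite dimensions.
We also do not know whether the factor $\log n$ in Corollary~\ref{cor:finite} is needed, or how the capacity behaves when the jammer is both interactive and energy-constrained.

\end{document}
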